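# When Every Controller Must Oscillate: The Hard Limit on ATP Depletion in Unbranched Autocatalytic Pathways

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glycolytic oscillations have been explained as a side effect of hard limits on robustness. This paper proves a nonlinear form of that explanation which holds for every controller. We consider an unbranched, irreversible pathway that invests $\alpha\ge1$ molecules of ATP to produce $\alpha+1$. The first rate is an arbitrary nonnegative input, and the other rates may be regulated freely below increasing nonlinear capacities. The demand steps to a constant level that none of the intermediate pools can yet support. First, we show that exactly one response minimizes the worst drop in ATP. Then, we show that its shape is governed by the second zero $\lambda_1$ of the linearized pathway. If $\lambda_1$ is non-real, every response within $\varepsilon$ of the limit oscillates for a time of order at least $\log(1/\varepsilon)$, and this order is sharp. If also $\operatorname{Re}\lambda_1>0$, the optimal response oscillates forever without decay, however small the step. If $\operatorname{Re}\lambda_1<0$ and the step is small, it converges. For $n$ identical reactions, $\lambda_1$ is non-real for all $n\ge3$, and it is unstable exactly when $n\ge5$ and $(\alpha+1)/\alpha>\sec^n(2\pi/n)$. Finally, an example shows that some restriction on $\alpha$ is necessary.

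## I. Introduction

An autocatalytic pathway must spend its product in order to make more of it. Glycolysis is the standard example: it consumes two molecules of ATP before it returns four. When the demand for ATP rises, the cell must invest more just when its supply is falling. Chandra, Buzi and Doyle [1] proposed that the resulting tradeoffs make oscillations an inevitable side effect of robust and efficient operation. Their analysis uses a two-state model, the stability boundary of its allosteric feedback, and a Bode-type integral for its linearization.

Several works have developed these limits. Reference [2] studies minimum output energy, [3] analyzes stability and regions of attraction under given feedback laws, and [4] quantifies the effect of buffering. Siami, Motee, Buzi, Bamieh, Khammash and Doyle [5] treat nonlinear pathways with $n$ intermediates. They bound the $\mathcal L_2$-gain and the output energy through the dominant mode of the linearized zero dynamics, and they stress that a transient loss of ATP can kill the cell. Reference [6] describes cell death as a loss of controllability. For general linear plants, [7] shows that the infimal overshoot can be insensitive to complex unstable zeros lying to the left of the real ones.

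The controller-independent results among these bound the size of a response. They do not show that a trajectory has to oscillate, so they leave open whether a more elaborate controller could perform optimally without oscillating.

In this paper we answer that question for the worst drop in ATP after a step in demand. We allow nonlinear kinetics, large steps, and arbitrary regulation of every enzyme in an unbranched, irreversible chain. Section II bounds the least possible drop. Section III shows, for $\alpha\ge1$, that the optimal response is unique and that all nearly optimal responses follow it. Section IV shows that they must then oscillate if the second zero is non-real, and that the oscillation is sustained if this zero is unstable.

Optimal cycles are known in economic models with delayed returns [8], [9], and long oscillatory transients are known in rings with fixed dynamics [10]. We use the comparison principle for cooperative systems [11], the positivity of minors for totally positive systems [12], and the sign-change count of Mallet-Paret and Smith [13]. The optimal response is not a solution of a smooth cyclic system, because it can stop investing in anticipation of a shortage. The main new steps, Lemmas 3, 4 and 7, deal with these pauses.

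## II. Autocatalytic Pathway Model

### A. A Pathway With All Reactions Regulated

We consider the reaction scheme of [5],
$$s+\alpha y\xrightarrow{v_0}x_1\xrightarrow{v_1}\cdots\xrightarrow{v_{n-1}}x_n\xrightarrow{v_n}(\alpha+1)y,\qquad y\xrightarrow{D}\varnothing .$$
Here $y$ is ATP, the $x_i$ are intermediates, $\alpha>0$, and $D>0$ is the constant demand for $t\ge0$. The dynamics are
$$\dot x_i=v_{i-1}-v_i,\qquad \dot y=(\alpha+1)v_n-\alpha v_0-D. \tag{1}$$
All rates are controls, subject only to
$$u:=v_0\ge0,\qquad 0\le v_i\le f_i(x_i)\quad(1\le i\le n). \tag{2}$$
Inhibition of an enzyme corresponds to $v_i<f_i(x_i)$. We write $\rho=(\alpha+1)/\alpha$. The following assumption holds throughout.

**Assumption 1.** Each $f_i$ is $C^1$ on $[0,\infty)$, with $f_i(0)=0$, $0<f_i'\le\bar K$ and $\sup f_i>D$. The initial state satisfies $0\le x_i^0<x_i^*:=f_i^{-1}(D)$ for all $i$.

This includes first-order and Michaelis–Menten kinetics. The typical case is $f_i(x_i^0)=1$ and $D=1+\delta$ with $\delta>0$. The model of [5] without feedback on the last reaction has $f_i(x)=Kx$. We extend $f_i$ by zero to negative arguments.

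A *response* is a vector $V=(V_0,\dots,V_n)$ of cumulative fluxes on $[0,\infty)$, with
$$x_i=x_i^0+V_{i-1}-V_i,\qquad y=y^0+(\alpha+1)V_n-\alpha V_0-Dt .$$
The investment $V_0$ is nonnegative, nondecreasing and right-continuous, so impulses are allowed. For $i\ge1$, $V_i(t)=\int_0^tv_i$ with $v_i$ satisfying (2). It follows that $x_i\ge0$. Every controller that respects (2) produces a response, whether or not it is causal.

A response has *full speed* if $v_i=f_i(x_i)$ for all $i\ge1$. Each $V_0$ determines exactly one full-speed response.

We repeatedly use linear chains with input $\eta_0$,
$$\dot\eta_i=k_i(t)(\eta_{i-1}-\eta_i),\qquad 0\le k_i\le\bar K,\quad 1\le i\le n. \tag{3}$$
They preserve order and have constants as solutions. From zero initial data they satisfy $|\eta_i(t)|\le\bar K\int_0^t|\eta_0|$. They arise in two ways.

- If $M$ has full speed and $V$ is any response, then $\eta=M-V$ satisfies (3) with "$\ge$", and with equality if $V$ has full speed. Here $k_i$ is the mean of $f_i'$ between the two values of $x_i$. In particular, $V_0\le M_0$ implies $V\le M$.
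- If $V$ has full speed and $V_0$ is locally Lipschitz on $[0,\infty)$, then the rates $v_i$ satisfy (3) with input $u$ and coefficients $\kappa_i(t):=f_i'(x_i(t))$.

We use the maximum norm. The letters $c,C$ denote positive constants that may change from line to line.

### B. Performance Measure

The *drop* of a response and its hard limit are
$$\Delta(V)=\sup_{t\ge0}\big(y^0-y(t)\big),\qquad \Delta^*=\inf_V\Delta(V).$$
Thus $\Delta^*$ is the least margin above a lethal ATP level with which a cell can survive the step.

A response is *$R$-safe* if $\Delta(V)\le R$, that is, if its *reserve* $r=R+y-y^0$ stays nonnegative. Its *stock* is
$$E=r+\alpha\sum_ix_i=R+\alpha\sum_ix_i^0+V_n-Dt ,$$
so that $\dot E=v_n-D$. Every $R$-safe response satisfies
$$0\le\alpha\sum_ix_i\le E,\qquad \dot E\le\bar KE/\alpha,\qquad V_0\le Dt+\rho E. \tag{4}$$
Moreover,
$$E(a)\le B\ \text{ and }\ V_0(t)-V_0(a)\le1\quad\Longrightarrow\quad t-a\le\tau(B):=(\rho B+1)/D, \tag{5}$$
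because $V_n(t)-V_n(a)\le B/\alpha+1$ and $E(t)\ge0$.

### C. Fundamental Limit on the Performance Measure

Let $N=\sum_i(x_i^*-x_i^0)$.

**Lemma 1.** (i) Every $R$-safe response has $R\ge\alpha N$ and satisfies, at all times,
$$r+(\alpha+1)\sum_i(x_i-x_i^*)^+\ \ge\ \alpha\sum_i(x_i^*-x_i)^+ . \tag{6}$$
(ii) From any state with $r\ge(\alpha+1)\sum_i(x_i^*-x_i)^+$, the full-speed control $u\equiv D$ keeps $r\ge0$ forever.

*Proof.* (i) Define $W_n=E-\alpha\sum_jx_j^*$ and $W_{i-1}=W_i+x_i-x_i^*$. Then $r=\alpha(\rho W_n-W_0)$, so $W_0\le\rho W_n$. Also $\dot W_i=v_i-D$ for $i\ge1$. With $g_i(\xi)=f_i(x_i^*+\xi)-D$, the vector $(W_1,\dots,W_n)$ is therefore a subsolution of the cooperative system
$$\dot Z_i=g_i(Z_{i-1}-Z_i),\qquad Z_0:=\rho Z_n. \tag{7}$$
Suppose that $W_i(t_0)\le-c\rho<0$ for all $i\ge1$. Put $\zeta_i=\rho^{1-i/n}$ and $\omega=\min_i|g_i(c\zeta_i-c\zeta_{i-1})|>0$. Then $Z_i=-c\zeta_i-\omega(t-t_0)$, $1\le i\le n$, is a supersolution of (7). Comparison gives $E\to-\infty$, which is impossible. Hence
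$$\max_{i\ge1}W_i(t)\ge0\quad\text{for all }t. \tag{8}$$
Since $W_i\le W_n+\sum_j(x_j-x_j^*)^+$, this gives (6). At $t=0$ we have $W_i\le W_n=R-\alpha N$ for $i\ge1$, so $R\ge\alpha N$.

(ii) Here $\dot r=(\alpha+1)(v_n-D)$. Replacing the starting values $x_i$ by $\min(x_i,x_i^*)$ can only lower $v_n$. The lowered solution stays below $x^*$. For this solution, $\int(D-v_n)$ equals the increase of $\sum_ix_i$, which is at most the starting value of $\sum_i(x_i^*-x_i)^+$. ∎

By (6), for every $D'\in(0,D)$ there is $\sigma(D')>0$ such that a safe response never satisfies simultaneously
$$r\le\sigma(D'),\qquad f_n(x_n)\le D',\qquad \max_if_i(x_i)\le D+\sigma(D'). \tag{9}$$

**Lemma 2.** For each $R\ge\Delta^*$ there is an $R$-safe response $M=M^R$ that dominates all $R$-safe responses. It has full speed, $M_0$ is locally Lipschitz on $[0,\infty)$, and almost everywhere
$$u=0\ \text{ on }\{r>0\},\qquad u-D=\rho(v_n-D)\ \text{ on }\{r=0\}. \tag{10}$$
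Each component of $\{r>0\}$, called a *pause*, has a finite right end $b$, and $v_n(b)=D/(\alpha+1)$.

*Proof.* Suppose first that an $R$-safe response exists. By (4), the supremum of $V_0$ over all such responses is locally bounded. Let $M_0$ be its right-continuous version, let $M$ be the corresponding full-speed response, and put
$$G(t)=\big(R+(\alpha+1)M_n(t)-Dt\big)/\alpha .$$
Every $R$-safe $V$ has $V\le M$, and hence $V_0\le G$. So $M_0\le G$, which means that $M$ is $R$-safe.

This covers $R>\Delta^*$. As $R\downarrow\Delta^*$, the functions $M_0^R$ decrease. By the integral bound for (3), the right-continuous version of their limit generates a $\Delta^*$-safe response. So $R=\Delta^*$ is covered too.

Since $E\ge0$, we have $G\to\infty$. The function $t\mapsto\min_{s\ge t}G(s)$ is nondecreasing and lies between $M_0$ and $G$. Its full-speed response is therefore $R$-safe, and maximality gives
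$$M_0(t)=\min_{s\ge t}G(s).$$
Hence $M_0$ is locally Lipschitz and $G$ is $C^1$. Also $M_0$ is locally constant where $M_0<G$, and $\dot M_0=\dot G$ almost everywhere on $\{M_0=G\}$. This is (10). A pause ends by (5). Its right end is a local minimum of $G$, so $\dot G(b)=0$. ∎

**Theorem 1.** *For all $\alpha>0$ and $n\ge1$, the hard limit is attained and satisfies*
$$\alpha N\le\Delta^*\le(\alpha+1)N .$$
*The infimum is unchanged if impulses are forbidden and $u$ is required to be locally bounded.*

*Proof.* The bounds follow from Lemma 1, and attainment from Lemma 2. Let $M=M^{\Delta^*}$ and $\theta>0$. The investment $M_0(t)\min(1,t/\theta)$ vanishes at $0$, is locally Lipschitz, and lies below $M_0$. By the integral bound for (3), its full-speed response has drop at most $\Delta^*+(\alpha+1)\bar K\theta M_0(\theta)$. Let $\theta\to0$. ∎

Thus, up to the factor $\rho$, the limit is the ATP cost of filling the intermediate pools, whatever the kinetics and the regulation.

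## III. Responses That Approach the Hard Limit

In Sections III and IV we assume that $\alpha\ge1$ and $n\ge2$. Glycolysis has $\alpha=1$. We write $V^\circ=M^{\Delta^*}$ and denote its state by $(x^\circ,y^\circ)$.

**Theorem 2.** *Let $\alpha\ge1$ and $n\ge2$. Then $V^\circ$ is the only response with drop $\Delta^*$, and its state is bounded. There are $c,C,\beta,\varepsilon_0>0$ such that every response with $\Delta(V)\le\Delta^*+\varepsilon$, $0<\varepsilon\le\varepsilon_0$, satisfies*
$$|x(t)-x^\circ(t)|+|y(t)-y^\circ(t)|\le C\varepsilon^\beta\qquad\text{for }1\le t\le c\log(1/\varepsilon).$$

We must exclude the possibility that the limit is set by one early shortage, after which the cell has ATP to spare. To do so, we show that a response which ever accumulates a large stock could have managed with a smaller reserve.

### A. Reducing the Required Reserve

The next lemma says that, when the reserve is nearly exhausted, the most recent marginal investment has not yet paid for itself. It is the only place where $\alpha\ge1$ is used directly.

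**Lemma 3.** For each $B$ there are $m\in(0,1)$ and $q<1/\rho$ with the following property. Let $M=M^R$ have $E\le B$ on $[0,t]$ and $r(t)\le m$. Then $M_0(t)>m$. Further, let $a\in[0,t]$ satisfy $M_0(t)-M_0(a)\le m$. Let $p$ solve (3) on $[a,t]$ with coefficients $\kappa_i$, input $p_0=1$ and zero initial data. Then $p_n(t)\le q$.

*Proof.* Fix $D'<D$ larger than $D/(\alpha+1)$ and than all $f_i(x_i^0)$. Let $\sigma=\sigma(D')$ and take $m\le\sigma$. If $M_0(t)\le m$, then $v_i(t)\le\max_jf_j(x_j^0)+\bar Km$ for all $i\ge1$. For small $m$ this is at most $D'$, so (9) would hold. Hence $M_0(t)>m$.

Let $0<\theta\le1/(2\rho\bar K)$. If $t-a\le\theta$, then $p_n(t)\le1/(2\rho)$. Otherwise, we integrate $\dot r$ over $[t-\theta,t]$ and obtain
$$\int_{t-\theta}^t\big((\alpha+1)v_n-D\big)\le(\alpha+1)m .$$
The rate $v_n$ has a Lipschitz constant $C=C(B)$ on $[0,t]$, so
$$v_n(t)\le\bar v:=\frac D{\alpha+1}+\frac m\theta+C\theta .$$
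Choose $\theta$ and then $m$ so small that $\bar v\le D'$, $\bar Km<\sigma$ and
$$q':=\frac{\bar v}{D+\sigma-\bar Km}<\frac1{\alpha+1}\le\frac1\rho .$$
Since (9) cannot hold, some $l$ with $1\le l<n$ has $v_l(t)>D+\sigma$.

Let $w$ solve the same chain as $p$, with input $w_0=0$ and initial data $w_i(a)=v_i(a)$. Then $v_i-\bar Km\le w_i\le v_i$ for $i\ge1$. For $0\le i<j\le n$, the minors $d_{ij}=p_iw_j-p_jw_i$ satisfy
$$\dot d_{ij}=\kappa_i(d_{i-1,j}-d_{ij})+\kappa_j(d_{i,j-1}-d_{ij}),$$
where $\kappa_0=0$ and $d_{ii}=0$. This system is cooperative and its initial data are nonnegative, so $d_{ij}\ge0$. Hence $p_nw_l\le p_lw_n\le v_n$, which gives $p_n(t)\le q'$. Take $q=\max(q',1/(2\rho))$. ∎

**Lemma 4.** For each $B$ there are $L>0$ and $c_1\in(0,1)$ with the following property. Let $M=M^R$ have $E\le B$ on $[0,T]$, and put $\epsilon=c_1e^{-LM_0(T)}$. Then some full-speed response is $(R-\epsilon)$-safe on $[0,T]$ and has stock at least $E-1$ there.

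*Proof.* Take $m,q$ from Lemma 3 and put $\chi=(1/\rho-q)/2$. Choose $L$ with $e^{-Lm}\le\chi$, and let $c_1\le\min(m,1/L)$. On $[0,T]$, the function
$$\tilde V_0=M_0-\epsilon\big(e^{LM_0}-1\big)$$
is nonnegative and nondecreasing. Let $\tilde V$ be its full-speed response and put $\eta_i=\epsilon+M_i-\tilde V_i$. Then $\eta$ solves (3) with initial data $\epsilon$ and nondecreasing input $\eta_0=\epsilon e^{LM_0}$. So $\epsilon\le\eta_i\le\eta_0\le c_1$. Relative to $R-\epsilon$, the new stock and reserve are
$$\tilde E=E-\eta_n,\qquad \tilde r=r+\alpha(\eta_0-\rho\eta_n).$$
If $r(t)>m$, then $\tilde r(t)\ge m-\eta_0(t)\ge0$.

If $r(t)\le m$, let $a$ be the first time with $M_0(a)\ge M_0(t)-m$. Then $\eta_i(a)\le e^{-Lm}\eta_0(t)$ for $i\ge1$. For $a>0$ this holds because $M_0(a)=M_0(t)-m$. For $a=0$ it holds because $M_0(t)>m$. By superposition,
$$\eta_n(t)\le\big(\tilde p_n(t)+e^{-Lm}\big)\eta_0(t),$$
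where $\tilde p$ is defined as $p$, with the coefficients $k_i$ in place of $\kappa_i$.

The two responses have concentrations within $c_1$ of each other, and $t-a\le\tau(B)$ by (5). Each $f_i'$ is uniformly continuous on bounded sets. So, for $c_1$ small enough in terms of $B$, we have $\tilde p_n(t)\le q+\chi$. Then $\rho\eta_n(t)\le\eta_0(t)$, and $\tilde r(t)\ge0$. ∎

**Lemma 5.** Let $Y=(\alpha+1)\sum_ix_i^*$. There are $T_1,T_2$ and $B_1\ge Y+\alpha\sum_ix_i^*$, independent of $x^0$, with the following property. Suppose that a full-speed response is $R$-safe on $[0,T+T_1]$ and has $E(T)\ge B_1$. Then there is a full-speed response that is $R$-safe for all time and has $u\equiv D$ after time $T+T_1+T_2$.

*Proof.* Fix $D_1$ with $D<D_1<\min_i\sup f_i$. By comparison with an initially empty chain, there is $T_1$ such that, for any $i\ge1$, we have $v_n\ge D$ whenever $v_i\ge D_1$ has held for the preceding $T_1$ time units. Put
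$$T_2=\frac Y{\alpha D},\qquad X=e^{\bar K(T_1+T_2)}\max_if_i^{-1}(D_1),\qquad B_1=Y+\alpha nX .$$
If $r(T)\ge Y$, we apply Lemma 1(ii) at time $T$. Otherwise some $x_i(T)\ge X$. Since $\dot x_i\ge-\bar Kx_i$, we have $v_i\ge D_1$ on $[T,T+T_1+T_2]$, whatever the investment. Set $u=0$ on the last $T_2$ units of this interval. There $\dot r\ge\alpha D$, so $r$ reaches $Y$ and Lemma 1(ii) applies. ∎

Let $B_0=B_1+1$. For $R\in[\Delta^*,\Delta^*+1]$, Theorem 1 gives $E(0)<B_0$. Let $T_R\le\infty$ be the first time at which the stock of $M^R$ reaches $B_0$.

If $T_R<\infty$, then (4) gives $E\le B:=B_0e^{\bar KT_1/\alpha}$ and $M_0^R\le Dt+\rho B$ on $[0,T_R+T_1]$. We apply Lemma 4 on this interval and then Lemma 5. The result is an $(R-\epsilon)$-safe response, so $\Delta^*\le R-\epsilon$. Hence
$$R-\Delta^*\ge c\,e^{-LD\,T_R}. \tag{11}$$
In particular, $T_{\Delta^*}=\infty$.

### B. Growth of Deviations

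**Lemma 6.** There are $\gamma,C>0$ such that, for every $R\in[\Delta^*,\Delta^*+1]$ and every $R$-safe $V$, the difference $\eta=M^R-V\ge0$ satisfies
$$\max_{i\ge1}\eta_i(t)\le Ce^{-\gamma(T_R-t)}\quad(0\le t\le T_R),\qquad \eta_0(t)^2\le C\eta_1(t)\quad(1\le t\le T_R).$$

*Proof.* On $[0,T_R]$ both stocks lie in $[0,B_0]$. So $\eta$ is uniformly bounded there, and $k_i\ge k_-$ for a constant $k_->0$. Thus
$$\dot\eta_i\ge k_-\eta_{i-1}-\bar K\eta_i\ \text{ on }[0,T_R],\qquad \dot\eta_i\ge-\bar K\eta_i\ \text{ on }[0,\infty). \tag{12}$$
Let $b=b(t)$ be the first zero of the reserve of $M^R$ in $[t,\infty)$. Then $M_0^R(t)=M_0^R(b)$ and $V_0(t)\le V_0(b)$. Comparing the two values of $y(b)$ gives
$$\eta_0(t)\ge\rho\,\eta_n(b)+\big(R-\Delta(V)\big)/\alpha. \tag{13}$$

Let $\mu=\min_{i\ge1}\eta_i$. By (13), $\eta_0\ge\rho\eta_n(b)$ throughout $[t,b]$, so $\eta_n(b)\ge\min\{\mu(t),\rho\eta_n(b)\}$. If $\mu(t)>0$, then $\eta_n(b)>0$ by (12), and hence $\eta_n(b)\ge\mu(t)$. Therefore $\eta_0\ge\rho\mu$ at all times, and $\mu$ is nondecreasing.

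On $[t,t+1]\subset[0,T_R]$, the nonnegative functions $\eta_i-\mu(t)$ also satisfy (12), with input at least $(\rho-1)\mu(t)$. So $\mu(t+1)\ge e^\gamma\mu(t)$ for a constant $\gamma>0$.

Now let $d=\max_{i\ge1}\eta_i(t)$ and $t+2\le T_R$. By (12), $\eta_n\ge cd$ on $[t+1,t+2+\tau(B_0)]$. By (5) and (13), $\eta_0\ge cd$ on $[t+1,t+2]$. By (12) again, $\mu(t+2)\ge cd$. Since $\mu\le B_0$ up to time $T_R$, the first estimate follows. For $t+2>T_R$ it follows from boundedness.

Finally, $M_0^R$ is uniformly Lipschitz on $[0,T_R]$ by (10), and $V_0$ is nondecreasing. So $\eta_0(s)\ge\eta_0(t)-C(t-s)$ for $s\le t$. Enlarge $C$ so that it also bounds $\eta_0$. Then $\eta_0\ge\eta_0(t)/2$ on an interval of length $\eta_0(t)/(2C)\le1$ ending at $t$, and (12) gives the second estimate. ∎

*Proof of Theorem 2.* Since $T_{\Delta^*}=\infty$, the stock of $V^\circ$ stays below $B_0$, so its state is bounded. If $V$ is $\Delta^*$-safe, Lemma 6 gives $\eta_i\equiv0$ for $i\ge1$. Then (12) and right-continuity give $\eta_0\equiv0$.

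For $R=\Delta^*+\varepsilon$, inequality (11) gives $T_R\ge(LD)^{-1}\log(c/\varepsilon)$. Both $V$ and $V^\circ$ are $R$-safe. For small $\varepsilon$ and $1\le t\le(2LD)^{-1}\log(1/\varepsilon)$, Lemma 6 places both within $C\varepsilon^\beta$ of $M^R$, where $\beta=\gamma/(4LD)$. The state is an affine function of the cumulative fluxes, so the claim follows. ∎

At the hard limit, the freedom to regulate the intermediate enzymes is of no use: all of them must run at full speed. After a possible initial impulse, the first enzyme is either off or holds ATP at its lowest level.

## IV. Unavoidable Oscillations

### A. Zero Dynamics and the Main Result

For a full-speed response, put $e_i=v_i-D$ and $e=(e_1,\dots,e_n)$. While $y$ is constant, we obtain the zero dynamics
$$\dot e_i=\kappa_i(t)(e_{i-1}-e_i),\qquad e_0=\rho e_n. \tag{14}$$
Let $\dot z=Az$ be its linearization at $e=0$, with coefficients $K_i=f_i'(x_i^*)$. The eigenvalues of $A$ are the zeros of the pathway, namely the roots of
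$$\prod_{i=1}^n\Big(1+\frac s{K_i}\Big)=\rho. \tag{15}$$
There is exactly one positive root $\lambda_0$. It is simple, has a positive eigenvector, and lies strictly to the right of all other roots. It is the mode used in [5]. The *second zero* $\lambda_1$ is the rightmost of the remaining roots, taken with $\operatorname{Im}\lambda_1\ge0$. It is well defined because, on each vertical line, the modulus of the product increases strictly with $|\operatorname{Im}s|$.

We say that a function *swings by $a$* on an interval if it takes both a value $\ge a$ and a value $\le-a$ there.

**Theorem 3.** *Let $\alpha\ge1$, and suppose that $\lambda_1$ is non-real.*

*(i) Let $\nu\le0$ and $\nu<\operatorname{Re}\lambda_1$. There are $T_0,a_0,c,\varepsilon_0>0$ such that, for every response with $\Delta(V)\le\Delta^*+\varepsilon$, $0\le\varepsilon\le\varepsilon_0$,*
$$x_n-x_n^*\ \text{ swings by }a_0e^{\nu t}\text{ on }[t,t+T_0]\quad\text{whenever }1\le t\le c\log(1/\varepsilon).$$
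*For $\varepsilon=0$ this holds for all $t\ge1$. If $\operatorname{Re}\lambda_1>0$, one may take $\nu=0$.*

*(ii) If $\operatorname{Re}\lambda_1>0$, there are $a_\infty,T_0>0$, independent of $x^0$, such that $x_n^\circ-x_n^*$ swings by $a_\infty$ on $[t,t+T_0]$ for all sufficiently large $t$.*

*(iii) If $\operatorname{Re}\lambda_1>0$ and the $f_i$ are linear, then (i) with $\nu=0$ also holds for $y-\bar y$ in place of $x_n-x_n^*$, for a suitable level $\bar y$.*

### B. Counting Sign Changes

Let $S(z)$ be the number of sign changes of a vector after its zero entries are deleted. The sets $\{S\le k\}$ are closed. Let $\mathcal C=\{z\in\mathbb R^n:S(z)\le2\}$. Equivalently, $z\in\mathcal C$ has at most two sign changes when read cyclically.

**Lemma 7.** We have $e^{At}\mathcal C\subset\mathcal C$ for $t\ge0$. Along $V^\circ$, we have $e(t)\in\mathcal C$ whenever $r(t)=0$. Moreover, $r(t)=0$ whenever $|e(t)|\le\sigma_0:=\sigma(D/(\alpha+1))$.

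*Proof.* We use two standard facts about the chain (3) [12], [13].

(a) If $\eta_0=h(t)\eta_n$ with $h\ge0$ bounded and measurable, then $\mathcal C$ is forward invariant.

(b) If $\eta_0$ is constant, then $S(\eta_0,\dots,\eta_n)$ does not increase.

Indeed, approximate the coefficients by step functions and apply the Lie product formula. The transition matrix becomes a limit of products of positive diagonal matrices and of operations that add a nonnegative multiple of one entry to the next, cyclically in case (a). None of these increases the relevant count. Fact (a) gives the first assertion.

Initially $e_i(0)<0$ for $i\ge2$, so $e(0)\in\mathcal C$. At the end of each pause, $e_n=-D/\rho$ by Lemma 2. Call a pause *long* if $e_n>-D/(2\rho)$ somewhere in it. By continuity, only finitely many long pauses meet any bounded interval.

Outside the long pauses, (a) applies: by (10), $h=\rho$ on $\{r=0\}$, and $h=-D/e_n\in(0,2\rho]$ on the other pauses. On a long pause with ends $a<b$, we have $e_0=-D$. If $e(a)\in\mathcal C$, then $S(-D,e(a))\le3$, so $S(-D,e(b))\le3$ by (b). The first and last entries of $(-D,e(b))$ are negative, so this count is even. Hence $e(b)\in\mathcal C$. Induction over the long pauses gives the second assertion.

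During a pause, $\max_{i\ge1}v_i$ does not increase. If $|e|\le\sigma_0$ at some time in a pause, then (9) holds at its end with $D'=D/(\alpha+1)$. This is impossible. ∎

The next lemma is an instance of the spectral theory in [13]. We include a direct proof.

**Lemma 8.** Let $\lambda_1$ be non-real and $0\ne z\in\mathcal C$. Then
$$|e^{At}z|\ge c\,e^{t\operatorname{Re}\lambda_1}|z|\qquad(t\ge0), \tag{16}$$
with $c$ independent of $z$. Moreover, either the last entry of $e^{At}z$ takes both signs, or all entries have the same strict sign for large $t$.

*Proof.* For $\operatorname{Im}s\ge0$, let $F(s)=\sum_i\log(1+s/K_i)$, with arguments in $[0,\pi]$. At a root of (15), $F(s)=\log\rho+2\pi\mathrm i\,\ell(s)$ for an integer $\ell(s)$, and $\ell(s)\ge1$ if $s$ is non-real. In the open upper half-plane, $F'=\sum_i(s+K_i)^{-1}$ has negative imaginary part. In particular, non-real roots are simple.

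Let $s,s'$ be roots with $\operatorname{Im}s\ge0$ and $\operatorname{Im}s'>0$. Let $w$ be the mean of $F'$ on the segment between them, so that $\operatorname{Im}w<0$. From $F(s)-F(s')=(s-s')w$ we obtain
$$\operatorname{Re}(s-s')=2\pi\big(\ell(s)-\ell(s')\big)\operatorname{Im}w/|w|^2. \tag{17}$$
Hence every root $s$ strictly to the left of $\lambda_1$ has $\ell(s)\ge2$.

An eigenvector $\xi$ for such a root satisfies $\xi_{i-1}=(1+s/K_i)\xi_i$, with $\xi_0=\rho\xi_n$. Its entries turn through the angle $2\pi\ell(s)$ in steps of at most $\pi$. So $\operatorname{Re}\xi$ has $2\ell(s)\ge4$ cyclic sign changes whenever none of its entries vanishes.

Let $\mathcal N$ be the real invariant subspace of the roots strictly to the left of $\lambda_1$. Suppose that $0\ne z\in\mathcal N\cap\mathcal C$. Each vertical line contains at most one root with $\operatorname{Im}s\ge0$. So, for one such root, an eigenvector $\xi$ (real if $s$ is real), and an integer $j\ge0$,
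$$e^{At}z=t^je^{t\operatorname{Re}s}\big(\operatorname{Re}(e^{\mathrm it\operatorname{Im}s}\xi)+o(1)\big).$$
Along a suitable sequence $t\to\infty$, this vector has at least four cyclic sign changes, contrary to Lemma 7. Thus $\mathcal N\cap\mathcal C=\{0\}$.

Since $\mathcal C$ is a closed cone, the spectral projection of $z\in\mathcal C$ onto the modes $\lambda_0,\lambda_1,\bar\lambda_1$ has norm at least $c|z|$. This gives (16). If the $\lambda_0$-component is nonzero, it dominates, and its eigenvector is positive. Otherwise the $\lambda_1$-component dominates, and the last entry takes both signs. ∎

*Proof of Theorem 3.* We first consider $V^\circ$. Its stock is at most $B_0$, its pauses have length at most $\tau(B_0)$, and $e_n$ is Lipschitz. These bounds, and $\sigma_0$, do not depend on $x^0$. By Lemma 7, equation (14) holds while $|e|<\sigma_0$. So, for each fixed $T$, uniformly in $t$ and $x^0$,
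$$\sup_{0\le s\le T}|e(t+s)-e^{As}e(t)|=o(|e(t)|)\quad\text{as }e(t)\to0. \tag{18}$$

*Step 1: a lower bound on $|e|$.* By Lemma 7, (16) and (18), there are $T_3,\sigma_1>0$ such that $|e(t)|\le\sigma_1$ implies
$$|e(t+T_3)|\ge2e^{\nu T_3}|e(t)|,\qquad |e(t+s)|\ge c|e(t)|\quad(0\le s\le T_3).$$
If $|e(t)|<\sigma_1$, we iterate these inequalities from the last earlier time at which $|e|=\sigma_1$, or from $0$ if there is none. Since $e(0)\ne0$ and $\nu\le0$, we obtain
$$|e(t)|\ge c\,e^{\nu t}\qquad(t\ge0). \tag{19}$$
If $\operatorname{Re}\lambda_1>0$ and $\nu=0$, repeated doubling makes $|e|$ reach $\sigma_1$. From then on, (19) holds with a constant independent of $x^0$.

*Step 2: swings near the equilibrium.* We claim that there are $\sigma_2,T_4,a_1>0$, independent of $x^0$, such that $e_n$ swings by $a_1|e(t)|$ on $[t,t+T_4]$ whenever $|e(t)|\le\sigma_2$.

Otherwise there are optimal responses and times $t_j$ with $|e(t_j)|\le1/j$ for which $e_n$ does not swing by $|e(t_j)|/j$ on $[t_j,t_j+j]$. Along a subsequence, $e(t_j)/|e(t_j)|\to z\in\mathcal C$. By (18), the last entry of $e^{As}z$ does not take both signs. By Lemma 8 and (18), for some $s$ and large $j$, all entries of $e(t_j+s)$ have the same strict sign, while $r(t_j+s)=0$.

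If they are negative, (6) fails. If they are positive, continue the response by (14). Then $u>D$, $r\equiv0$, and $\min_{i\ge1}e_i$ is nondecreasing. This is an optimal response whose stock is unbounded, contrary to Theorem 2.

*Step 3: swings away from the equilibrium.* We claim that there are $T_5,a_2>0$, independent of $x^0$, such that on every interval of length $T_5$, either $|e|\le\sigma_2$ somewhere or $e_n$ swings by $a_2$.

Otherwise there are optimal responses and intervals of length $j$ on which $|e|>\sigma_2$ and either $e_n<1/j$ throughout or $e_n>-1/j$ throughout. Since $\dot E=e_n$, the integral of $|e_n|$ over such an interval is at most $B_0+2$. As $e_n$ is Lipschitz, there are subintervals whose lengths tend to infinity and on which $\sup|e_n|\to0$.

For large $j$, no pause ends in these subintervals. After deleting their last $\tau(B_0)$ time units, we therefore have $r=0$ and $e_0=\rho e_n\to0$ on them. The chain (3) with coefficients in $[k_-,\bar K]$ is uniformly exponentially stable. So $|e|\to0$ at their right ends, a contradiction.

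*Step 4: conclusion.* By Steps 1–3, $e_n$ swings by $ce^{\nu t}$ on $[t,t+T_0]$, where $T_0=T_4+T_5$. Now $x_n^\circ-x_n^*$ has the sign of $e_n$ and modulus at least $|e_n|/\bar K$. This proves (i) for $\varepsilon=0$, and also (ii). For $\varepsilon>0$ we apply Theorem 2. If $c$ and $\varepsilon_0$ are small, its estimate is valid on $[t,t+T_0]$, and the error $C\varepsilon^\beta$ is less than half the swing.

For (iii), put $\tilde e=e+(K_1r/\alpha,0,\dots,0)$. We have $\dot r=\alpha(\rho e_n-e_0)$, so linear kinetics give
$$\dot{\tilde e}=Ae=A\tilde e+O(r).$$
Start at a time $t$ with $r(t)=0$. By Lemma 7, (16) and (19),
$$|\tilde e(t+T)|\ge c\,e^{T\operatorname{Re}\lambda_1}-C_T\sup_{[t,t+T]}r .$$
Since $\tilde e$ is bounded, a large fixed $T$ gives $\sup_{[t,t+T]}r\ge2a_3$ for a constant $a_3>0$. Every interval of length $\tau(B_0)$ contains a zero of $r$. Hence $y^\circ-\bar y$ swings by $a_3$ on every interval of length $T+\tau(B_0)$, where $\bar y=y^0-\Delta^*+a_3$. Theorem 2 again transfers this to nearly optimal responses. ∎

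Theorem 3 is a tradeoff between robustness and settling. Under its hypotheses, a response in which $x_n$ stops crossing $x_n^*$ by time $T$ has drop at least $\Delta^*+ce^{-CT}$. When the second zero is unstable, part (ii) shows that an arbitrarily small step to the level $D$ drives the optimal response into an oscillation whose amplitude has a fixed lower bound.

### C. Sharpness

**Theorem 4.** *Let $\alpha\ge1$ and $n\ge2$.*

*(i) For $0<\varepsilon\le1/2$ there is a full-speed response with drop at most $\Delta^*+\varepsilon$ that has $u\equiv D$ after time $C\log(1/\varepsilon)$. After that time, $x_n-x_n^*$ changes sign at most $n-1$ times, and $x\to x^*$.*

*(ii) If $\operatorname{Re}\lambda_1<0$ and $x^0$ is close enough to $x^*$, then $y^\circ\equiv y^0-\Delta^*$ and $x^\circ\to x^*$ exponentially.*

*Proof.* (i) Let $R=\Delta^*+\varepsilon$ and $\eta=M^R-V^\circ$. By (13), $\eta_0\ge\varepsilon/\alpha$. If $T_R\ge1$, then (12) gives $\eta_1(1)\ge c\varepsilon$. So Lemma 6 yields $T_R\le C\log(1/\varepsilon)$. Now apply Lemma 5 to $M^R$ at time $T_R$. Once $e_0=0$, the chain converges and $e_1$ keeps its sign. By Rolle's theorem with an integrating factor, each $e_i$ changes sign at most once more than $e_{i-1}$.

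(ii) In the variables $x$, the zero dynamics have a hyperbolic equilibrium $x^*$ with one unstable direction. The local stable manifold is a $C^1$ hypersurface. Its normal at $x^*$ is the positive left eigenvector for $\lambda_0$. So it contains $x^0+(I,0,\dots,0)$ for some small $I$. We have $I>0$, because a solution of (14) with all $e_i<0$ has nonincreasing $\max_{i\ge1}e_i$ and cannot converge to $0$.

Invest $I$ at time $0$ and then follow (14). Near $x^*$ we have $u>0$, so this is a response. Its drop is $R=\alpha I$, its reserve is identically zero, and its vector $W$ from Lemma 1 solves (7) and tends to $0$.

Suppose that some response is $(R-d)$-safe with $d>0$, and let $\tilde W$ be its vector. For $i\ge1$ we have $\tilde W_i(0)=W_i(0)-d$, and $(W_i-d)_{i\ge1}$ is a supersolution of (7). So eventually all $\tilde W_i<0$, contrary to (8). Thus $R=\Delta^*$, and Theorem 2 identifies the response with $V^\circ$. ∎

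## V. Examples

**Example 1 (two-state model).** Let $n=1$. The impulse $N$, followed by $u\equiv D$, moves the pathway directly to its new equilibrium. Its drop is $\alpha N$, so it is optimal by Theorem 1. The mechanism of Theorem 3 is therefore invisible when the intermediates are lumped into one variable.

**Example 2 (comparable reactions).** Suppose that $n\ge3$ and $\max K_i\le2\min K_i$. On $[-\max K_i,0]$, every factor in (15) has modulus at most one, so there is no root. To the left of this interval there is at most one real root, which is simple and has $\ell=n/2$. Hence non-real roots exist. They have $\ell<n/2$, so by (17) they lie to the right of any negative real root. Thus $\lambda_1$ is non-real, and Theorem 3 applies for every $\alpha\ge1$.

If all $K_i=K$, for instance when the $f_i$ coincide, then $\lambda_1=K(\rho^{1/n}e^{2\pi\mathrm i/n}-1)$. Hence $\operatorname{Re}\lambda_1>0$ exactly when
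$$n\ge5\quad\text{and}\quad\frac{\alpha+1}{\alpha}>\sec^n\frac{2\pi}n .$$
For $\alpha=1$ this means $n\ge29$. For $\alpha=1$ and $n=10$, we have $\lambda_1\approx K(-0.133+0.630\,\mathrm i)$. The optimal response then crosses its equilibrium level infinitely often, but for small steps the oscillation is damped.

Finally, let $f_i(x)=Kx$, $x_i^0=1/K$ and $D=1+\delta$. In the setting of Theorem 4(ii), the stable manifold is the hyperplane through $x^*$ with normal $(\rho^{(i-1)/n})_i$. This gives $\Delta^*=\delta/\lambda_0$. The coefficient $1/\lambda_0$ is the lower bound on the $\mathcal L_2$-gain found in [5] for this model.

**Example 3 (small investment).** Some restriction on $\alpha$ is necessary. Let $n\ge5$, $f_i(x)=x$, $D=1$ and $x^0=0$. Put
$$H(t)=\int_0^t\frac{s^{n-1}e^{-s}}{(n-1)!}\,ds,\qquad t_*=H^{-1}(1/\rho).$$
Every response has $V_n(t_*)\le H(t_*)V_0(t_*)$, so $\Delta^*\ge t_*$.

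For small $\alpha$ we have $t_*<1$. Take $R=t_*$, invest $1/((\alpha+1)H'(t_*))$ at time $0$, and run at full speed with $u=0$ on $(0,1]$. Since $H$ is convex on $[0,1]$,
$$r(t)=t_*-t+\frac{H(t)-H(t_*)}{H'(t_*)}\ge0\qquad(0\le t\le1).$$
As $\alpha\to0$, we have $r(1)\to\infty$. So, for small $\alpha$, Lemma 1(ii) allows $u\equiv D$ after time $1$. This response is optimal and converges, although $\operatorname{Re}\lambda_1>0$.

## VI. Conclusion

For unbranched, irreversible pathways with $\alpha\ge1$ under Assumption 1, the least possible ATP drop is attained by a single response. A non-real second zero makes this response oscillate, and an unstable one makes the oscillation sustained. Under these conditions, no regulation of the enzymes removes the oscillation without giving up some robustness. An extra reserve $\varepsilon$ shortens its necessary duration to order $\log(1/\varepsilon)$, and no further.

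The model assumes constant consumption and places no upper bound on the first rate. For ten identical reactions the theorem guarantees only damped oscillations, so it does not by itself explain the sustained oscillations of yeast. We have not shown that the sustained oscillation converges to a periodic orbit, and we have not determined the smallest $\alpha$ for which the results hold.
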